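# A SHARP INTEGRAL CONDITION FOR THE LAW OF THE ITERATED LOGARITHM AND WEAK CONVERGENCE OF MARTINGALE WEIGHTED EMPIRICAL PROCESSES

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

We study weighted empirical processes whose weights and observations may depend on the past, each term being centered at its conditional mean. The index set is a countable, uniformly bounded class of Vapnik–Chervonenkis (VC) type. The conditional laws are averaged with the squared weights, and this average is assumed to have a density $\lambda$ with respect to a nonrandom probability measure $\mu$. Suppose that $\int\lambda\,w(\log^+\lambda)\,d\mu$ stays bounded for some nondecreasing $w\ge1$.

If $\int_0^\infty dt/w(t)<\infty$, we prove a maximal inequality of the same order as for independent data. When the conditional covariances converge to a nonrandom limit, we deduce a functional law of the iterated logarithm under Kolmogorov's condition and weak convergence under Lindeberg's condition. If $\int_0^\infty dt/w(t)=\infty$, all three conclusions can fail for intervals in $[0,1]$. We also determine, for every $w$, the countable classes of sets for which the expected supremum is bounded uniformly over all such sampling schemes.

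## 1. SUMMARY

Vanderzanden (1980) proved a functional law of the iterated logarithm for the weighted empirical process of i.i.d. uniform variables, and a weak convergence theorem for independent vectors with unequal laws. His tightness condition leaves the individual laws free and restricts only their average, taken with the squared weights. In autoregression, adaptive experiments and online learning, the weights and laws depend on earlier observations, and this average becomes random. What must be assumed about it for the two theorems to survive? Some assumption is needed, because a sampler performing a binary search defeats even the uniform law of large numbers for intervals.

We answer this question for assumptions on the integrability of the density $\lambda$ of the average. The dividing line is the convergence of $\int_0^\infty dt/w(t)$. Thus a bound in $L\log L\,(\log\log L)^{1+\varepsilon}$ is sufficient, while a bound in $L\log L$ is not. No bracketing, stationarity or mixing is assumed.

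Section 2 contains the main inequality, Theorem 2.2.1. It yields the functional law of the iterated logarithm, Theorem 3.2.1, and weak convergence, Theorem 4.2.2, for countable bounded classes of VC type. The first needs Kolmogorov's condition, the second needs Lindeberg's, and both need convergent conditional covariances. These theorems contain the two results of Vanderzanden (1980).

Section 5 shows that the integral condition is necessary in the worst case over sampling schemes, and gives the classification of classes of sets. The inequalities and limit theorems that we borrow are stated in Section 6.

## 2. A MAXIMAL INEQUALITY FOR THE MARTINGALE WEIGHTED EMPIRICAL PROCESS

### 2.1. Introduction

Let $S$ be a standard Borel space and $\mathcal F_0\subseteq\mathcal F_1\subseteq\cdots$ a filtration. An *adapted sequence* consists of $\mathcal F_i$-measurable pairs $(c_i,Y_i)$ in $R\times S$ with $Ec_i^2<\infty$. We write $E_{i-1}$ for expectation under a regular conditional distribution given $\mathcal F_{i-1}$. For bounded measurable $g$ put

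$$V_N(g)=\sum_{i=1}^N\big[c_ig(Y_i)-E_{i-1}\,c_ig(Y_i)\big].\tag{2.1.1}$$

The *variance measure* of the sequence and its total mass are

$$\Lambda_N(A)=\sum_{i=1}^NE_{i-1}\big[c_i^2I(Y_i\in A)\big],\qquad\sigma_N^2=\Lambda_N(S).\tag{2.1.2}$$

If $c_i$ is $\mathcal F_{i-1}$-measurable and $P_i$ is the conditional law of $Y_i$, then $\Lambda_N=\sum c_i^2P_i$. In every case the predictable variance of $V_N(g)$ is at most $\int g^2d\Lambda_N$.

Fix a nonrandom probability measure $\mu$ on $S$. We assume throughout that $\Lambda_N\ll\mu$ almost surely. Choose a finite nonnegative density $p_i(y)$ of $\Lambda_i-\Lambda_{i-1}$ which is jointly measurable in $y$ and $\mathcal F_{i-1}$, and put $\lambda_N=p_1+\dots+p_N$. Given a nondecreasing $w:[0,\infty)\to[1,\infty)$, define

$$H(\Lambda)=\int\lambda\,w(\log^+\lambda)\,d\mu\quad\Big(\lambda=\frac{d\Lambda}{d\mu}\Big),\qquad\kappa=\int_0^\infty\frac{dt}{w(t)}.\tag{2.1.3}$$

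Note that $H$ is nondecreasing in $\Lambda$.

As an example, let the $Y_i$ be covariates with law $\mu$, each independent of the past. Suppose that a treatment $A_i\in\{0,1\}$ is given with probability $e_i(Y_i)$, where the function $e_i$ depends on the past, and that the response satisfies $|R_i|\le1$. The weights $c_i=A_iR_i/e_i(Y_i)$ give $\lambda_N\le\sum1/e_i$. So $H$ is controlled by the accumulated inverse propensity.

Write $\ell(\varepsilon)=\log(e/\varepsilon)$, $\|g\|_\mu=(\int g^2d\mu)^{1/2}$ and $\|V\|_{\mathcal G}=\sup_{g\in\mathcal G}|V(g)|$. The letter $C$ denotes an absolute constant, which may change from line to line.

A countable class $\mathcal G$ of measurable functions $S\to[-1,1]$ has *index* $v\ge1$ if the following holds for every probability measure $Q$ and $0<\varepsilon\le1$: any set of members of $\mathcal G$ at mutual $L^2(Q)$-distance greater than $\varepsilon$ has at most $e^{v\ell(\varepsilon)}$ elements. These are the bounded classes of VC type. A class of sets of VC dimension $d\ge1$ has index $Cd$ (Haussler (1995)).

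A maximal separated set provides an *$\varepsilon$-net map* $\pi:\mathcal G\to\mathcal G$, with at most $e^{v\ell(\varepsilon)}$ values and with $\|g-\pi g\|_\mu\le\varepsilon$. Subclasses of $\mathcal G$ have index $v$. Using pairs from an $\varepsilon/2$-net, one sees that $\{(g-g')/2:g,g'\in\mathcal G\}$ has index $4v$.

For independent observations, $E\|V_N\|_{\mathcal G}\le C\sqrt v\,\sigma_N$; see Pollard (1990). For martingales, earlier work follows three lines.

Levental (1989), van de Geer (1995) and Nishiyama (2000) use brackets or related partitions, and bound the conditional variances by a nonrandom metric. The VC dimension of a class gives no control of its bracketing numbers.

Rakhlin, Sridharan and Tewari (2015) and Alon et al. (2021) allow arbitrary conditional laws. The VC dimension must then be replaced by the Littlestone dimension, which is infinite even for intervals.

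The third line is closest to ours. Haghtalab, Roughgarden and Shetty (2024) treat VC classes when $c_i=1$ and every $P_i$ has a density bounded by a constant, by coupling the data with a larger i.i.d. sample. Block et al. (2022) extend this method, and Block and Polyanskiy (2023) assume instead a divergence bound for each $P_i$. Mineiro and Howard (2023) treat intervals when the averaged conditional law has a bounded density. These bounds contain additional factors growing with $N$, so they do not give tightness. Whitehouse, Brunskill and Syrgkanis (2026) treat VC classes of policies by conditioning on i.i.d. covariates.

The inequality below has no additional factor. It allows arbitrary square integrable weights, and it restricts only $\Lambda_N$, whose density may be unbounded.

### 2.2. The maximal inequality

**Theorem 2.2.1.** Let $\mathcal G$ have index $v$, and let $\kappa<\infty$.

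(a) For every adapted sequence and every $n$,

$$E\max_{N\le n}\|V_N\|_{\mathcal G}\le C\sqrt v\,\Big[1+\big(\kappa\,EH(\Lambda_n)\big)^{1/2}\Big].\tag{2.2.1}$$

(b) For each $K>0$ there is a function $\omega$, depending only on $w$ and $K$, with $\omega(1)\le C(1+\sqrt{K\kappa})$ and $\lim_{\delta\to0}\omega(\delta)=0$, which has the following property. Suppose that $|c_i|\le b$ for all $i$ and that $\|g\|_\mu\le\delta$ on $\mathcal G$, where $0<\delta\le1$. Then for each $x\ge0$, outside an event of probability $3e^{-x}$,

$$\|V_N\|_{\mathcal G}\le C\big[\omega(\delta)\sqrt{v+x}+b\,(v\ell(\delta)+x)\big]\quad\text{for all $N$ with }H(\Lambda_N)\le K.\tag{2.2.2}$$

The theorem is meant to be applied to normalized weights $c_i/\sigma$. For unit weights it gives the following.

**Corollary 2.2.1.** Let $\mathcal G$ have index $v$, let $c_i=1$, and put $\bar P=n^{-1}\sum_{i\le n}P_i$.

(i) If $\bar P\le L\mu$ almost surely, then $E\max_{N\le n}\|V_N\|_{\mathcal G}\le C\sqrt{vn\log(eL)}$.

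(ii) If $E\int\log(d\bar P/d\mu)\,d\bar P\le D$, then $E\max_{N\le n}\|V_N\|_{\mathcal G}\le C\sqrt{vn(1+D)\log(en)}$.

Two lemmas carry the proof. The first treats a variance measure dominated by $\mu$, and the second treats observations falling where its density is large. We often replace the $c_i$ by other adapted weights. The process is linear in the weights, and decreasing $|c_i|$ decreases the variance measure. We also use the trivial bound

$$\|V_N\|_{\mathcal G}\le\sum_{i\le N}\big(|c_i|+E_{i-1}|c_i|\big).\tag{2.2.3}$$

**Lemma 2.2.1.** Suppose that $\Lambda_N\le\mu$ almost surely for all $N$, and that $|c_i|\le b$. Let $\mathcal G$ have index $v$, with $\|g\|_\mu\le\delta\le1$ on $\mathcal G$. For $x\ge0$ put $u=v\ell(\delta)+x$. Then

$$P\Big(\sup_N\|V_N\|_{\mathcal G}>C(\delta\sqrt u+bu)\Big)\le e^{-x}.$$

For integers $m,M\ge0$ define

$$L_m=\exp(2^m),\qquad w_m=w(2^{m-1}),\qquad\kappa_M=\sum_{m>M}\frac{2^m}{w_m}\le4\int_{2^{M-1}}^\infty\frac{dt}{w(t)}.$$

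Let $V^-$ and $V^+$ be the processes with weights $c_iI(\lambda_i(Y_i)\le L_M)$ and $c_iI(\lambda_i(Y_i)>L_M)$, so that $V=V^-+V^+$. Since $\lambda_i$ is determined by $\mathcal F_{i-1}$, the variance measure of $V^-$ has density

$$\sum_{i\le N}p_i(y)\,I(\lambda_i(y)\le L_M)\le L_M.\tag{2.2.4}$$

**Lemma 2.2.2.** Let $\mathcal G$ have index $v$, let $\kappa<\infty$, and fix $M\ge0$ and $\theta>0$. There are adapted variables $0\le r_i\le|c_i|$, with $\sum_{i\le N}E_{i-1}r_i\le\theta H(\Lambda_N)$, such that for each $x\ge0$, outside an event of probability $e^{-x}$,

$$\|V_N^+\|_{\mathcal G}\le\sum_{i\le N}r_i+C\Big[\theta H(\Lambda_N)+\frac{\kappa_M(v+x)}\theta+2^{-M}\sqrt{v+x}\Big]\quad\text{for all }N.\tag{2.2.5}$$

We derive the theorem and its corollary before proving the lemmas.

**Proof of Theorem 2.2.1.** (a) Take $M=0$, and split the weights of $V^-$ according to whether $|c_i|>v^{-1/2}$. The large weights satisfy $|c_i|\le\sqrt v\,c_i^2$. By (2.2.3) and (2.2.4), they contribute at most $2e\sqrt v$ to the expectation.

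Divide the small weights by $\sqrt e$ and apply Lemma 2.2.1 with $\delta=1$. Integration of the tail bound shows that they contribute at most $C\sqrt v$. Integration of (2.2.5) gives

$$E\max_{N\le n}\|V_N^+\|_{\mathcal G}\le C\big[\theta\,EH(\Lambda_n)+\kappa v/\theta+\sqrt v\big].$$

Minimizing over $\theta$ proves (2.2.1).

(b) Define

$$\omega(\delta)=\min_{M\ge0}\Big\{\delta\sqrt{L_M\ell(\delta)}+\sqrt{K\kappa_M}+2^{-M}\Big\}.$$

Since $\kappa_0\le4\kappa$ and $\kappa_M\to0$, this function has the stated properties. Let $M$ attain the minimum, and put $u=v\ell(\delta)+x$. Apply Lemma 2.2.1 to $V^-/\sqrt{L_M}$. Outside an event of probability $e^{-x}$,

$$\sup_N\|V_N^-\|_{\mathcal G}\le C\big(\delta\sqrt{L_Mu}+bu\big)\le C\big(\omega(\delta)\sqrt{v+x}+bu\big).$$

Next use Lemma 2.2.2 with $\theta=(\kappa_M(v+x)/K)^{1/2}$. As $0\le r_i\le b$, Lemma 6.1 shows that outside another event of probability $e^{-x}$,

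$$\sum_{i\le N}r_i\le2\sum_{i\le N}E_{i-1}r_i+bx\le2\theta H(\Lambda_N)+bx\quad\text{for all }N.$$

When $H(\Lambda_N)\le K$, the right side of (2.2.5) is therefore at most $C\omega(\delta)\sqrt{v+x}+bx$. This proves (2.2.2). □

**Proof of Corollary 2.2.1.** Use the weights $n^{-1/2}$, so that $\Lambda_n=\bar P$. For (i) take $w(t)=1+((t-\log L)^+)^2$. Then $H(\Lambda_n)=1$ and $\kappa=\log L+\pi/2$.

For (ii), note that $E\int\lambda_n\log^+\lambda_n\,d\mu\le1+D$. By (2.2.3), the terms with $\lambda_i(Y_i)>e^n$ contribute at most

$$2\sqrt n\,\min\{1,(1+D)/n\}\le2\sqrt{1+D}.$$

The other terms have a variance measure with density at most $\min(\lambda_n,e^n)$. Apply (2.2.1) to them with $w(t)=1+t+((t-n)^+)^2$, for which $EH\le2+D$ and $\kappa\le\log(1+n)+\pi/2$. □

The proof of Lemma 2.2.1 rests on a comparison which removes the dependence on the past. Its one-step form is Le Cam's Poissonization argument; see Giné and Zinn (1990). Related convex comparisons for martingales with jumps appear in Klein, Ma and Privault (2006).

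Let $g:S\to R^k$ be bounded and measurable. For a finite measure $\alpha$, let $\Pi_\alpha$ be the sum of $g$ over a Poisson process of intensity $\alpha$, minus $\int g\,d\alpha$.

**Lemma 2.2.3.** Suppose that $0\le c_i\le1$, and put $Q_i(A)=E_{i-1}[c_iI(Y_i\in A)]$. Suppose that $\sum_{i\le n}Q_i\le\nu$ almost surely, where $\nu$ is a nonrandom finite measure. Put $\gamma=1-e^{-1}$. Then for every nonnegative convex $\varphi$ on $R^k$ of at most exponential growth,

$$E\varphi(\gamma V_n(g))\le E\varphi(\Pi_\nu).$$

*Proof.* Consider first a single pair $(c,Y)$, with $Q(A)=E[cI(Y\in A)]$ and $m=\int g\,dQ$. Given $(c,Y)$, let $\xi_1=g(Y)$ with probability $c$, and let $\xi_1=0$ otherwise. Let $\xi_2,\xi_3,\ldots$ be independent copies of $\xi_1$, and let $T$ be an independent Poisson variable of mean one.

Then $\sum_{l\le T}\xi_l-m$ has the law of $\Pi_Q$. Its conditional expectation given $(c,Y)$ is

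$$\gamma\,cg(Y)+(1-\gamma)m-m=\gamma\,(cg(Y)-m).$$

Jensen's inequality therefore gives, for convex $\psi$,

$$E\psi\big(\gamma(cg(Y)-m)\big)\le E\psi(\Pi_Q).\tag{2.2.6}$$

Now define $F(z,\alpha)=E\varphi(z+\Pi_\alpha)$. This function is convex in $z$ and satisfies $F(z,\alpha)\ge\varphi(z)$. By superposition of independent Poisson processes,

$$F(z,\alpha+Q)=EF(z+\Pi_Q,\alpha).$$

The measure $\alpha_i=\nu-Q_1-\dots-Q_i$ is nonnegative and $\mathcal F_{i-1}$-measurable. So (2.2.6) can be applied conditionally to $\psi(z)=F(\gamma V_{i-1}(g)+z,\alpha_i)$. It yields

$$E_{i-1}F(\gamma V_i(g),\alpha_i)\le F(\gamma V_{i-1}(g),\alpha_i+Q_i)=F(\gamma V_{i-1}(g),\alpha_{i-1}).$$

Hence $E\varphi(\gamma V_n(g))\le EF(\gamma V_n(g),\alpha_n)\le F(0,\nu)$. □

**Lemma 2.2.4.** Suppose that $0\le c_i\le1$ and that $\sum_iQ_i\le t\mu$ almost surely. Let $\mathcal G$ have index $v$, with $\|g\|_\mu\le\delta\le1$ on $\mathcal G$. Then for $x\ge0$,

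$$P\Big(\sup_N\|V_N\|_{\mathcal G}>C(t\delta^2+v\ell(\delta)+x)\Big)\le e^{-x}.$$

*Proof.* By monotone convergence we may take $\mathcal G$ and the time horizon $n$ finite. Regard $\mathcal G$ as one vector valued function. Let $T$ be Poisson with mean $t$, independent of the variables $Z_k$ of Theorem 6.1. Then $\Pi_{t\mu}$ can be realized so that

$$\|\Pi_{t\mu}\|_\infty\le Z_T+\delta|T-t|.$$

By (6.1),

$$Ee^{Z_T/2}\le e^{Cv\ell(\delta)}Ee^{C\delta^2T}\le e^{C(t\delta^2+v\ell(\delta))}.$$

Also $Ee^{\delta|T-t|/2}\le2e^{t\delta^2/4}$. The Cauchy–Schwarz inequality and Lemma 2.2.3 now give

$$E\exp(\gamma\|V_n\|_{\mathcal G}/4)\le e^{C(t\delta^2+v\ell(\delta))}.$$

Apply Doob's inequality to the submartingale $\exp(\gamma\|V_N\|_{\mathcal G}/4)$. □

Lemma 2.2.4 handles weights of one order of magnitude. A direct sum of its bounds over all orders of magnitude would diverge. We therefore chain with truncation, as in Ossiander (1987), with Lemma 2.2.4 taking the place of brackets.

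**Proof of Lemma 2.2.1.** Put $b_0=\max(b,\delta/\sqrt u)$, $b_j=2^{-j}b_0$ and $\delta_j=2^{-j}\delta$. Since $u\ge v\ge1$,

$$\delta_j^2\le b_j^2u,\qquad v\ell(\delta_j)+x+j+3\le C(1+j)u.\tag{2.2.7}$$

Let $\pi_0g=0$, and for $j\ge1$ let $\pi_j$ be a $\delta_j$-net map. Let $U^j$ be the process with weights $c_iI(b_{j+1}<|c_i|\le b_j)$, and $W^j$ the process with weights $c_iI(|c_i|\le b_j)$. For each $J$,

$$V_N(g)=\sum_{j=0}^JU_N^j(g-\pi_jg)+\sum_{j=1}^JW_N^j(\pi_jg-\pi_{j-1}g)+W_N^{J+1}(g-\pi_Jg).\tag{2.2.8}$$

The last term is at most $4Nb_{J+1}$ in absolute value, so it vanishes as $J\to\infty$.

Consider the first sum. Write $U^j/b_j$ as the difference of the processes with weights

$$a_i^\pm=b_j^{-1}c_i^\pm\,I(b_{j+1}<|c_i|\le b_j).$$

A nonzero $a_i^\pm$ lies in $(1/2,1]$, so $a_i^\pm\le2c_i^2/b_j^2$. Thus Lemma 2.2.4 applies with $t=2/b_j^2$.

The class $\{(g-\pi_jg)/2\}$ has index $4v$, and its members have norm at most $\delta_j$. By (2.2.7), outside an event of probability $2e^{-x-j-3}$,

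$$\sup_N\sup_g|U_N^j(g-\pi_jg)|\le C(1+j)b_ju.\tag{2.2.9}$$

In the second sum there are at most $e^{2v\ell(\delta_j)}$ functions $h=\pi_jg-\pi_{j-1}g$. Each satisfies $|h|\le2$ and $\|h\|_\mu\le3\delta_j$. The martingale $W^j_N(h)$ has increments bounded by $4b_j$. Because $\Lambda_N\le\mu$, its predictable variance is at most $9\delta_j^2\le9b_j^2u$.

Apply Lemma 6.1 to both signs of each of these martingales, with $\beta=4b_j$ and $y=2v\ell(\delta_j)+x+j+3$. Outside an event of probability $2e^{-x-j-3}$,

$$\sup_N\sup_g|W_N^j(\pi_jg-\pi_{j-1}g)|\le C(1+j)b_ju.\tag{2.2.10}$$

The exceptional probabilities add up to less than $e^{-x}$. The right sides of (2.2.9) and (2.2.10) add up to at most $Cb_0u\le C(bu+\delta\sqrt u)$. □

**Proof of Lemma 2.2.2.** For $m>M$ put

$$c_i^{(m)}=c_i\,I(L_{m-1}<\lambda_i(Y_i)\le L_m),$$

and let $\Lambda_N^{(m)}$ be the variance measure of these weights. As in (2.2.4), $\Lambda_N^{(m)}\le L_m\mu$. If $i\le N$ and $\lambda_i(y)>L_{m-1}$, then $w_m\le w(\log^+\lambda_N(y))$. Therefore

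$$\sum_{m>M}w_m\Lambda_N^{(m)}(S)\le H(\Lambda_N).\tag{2.2.11}$$

Put $\theta_m=\theta w_m$ and

$$r_i=\sum_{m>M}|c_i^{(m)}|\,I(|c_i|>1/\theta_m).$$

Then $r_i\le|c_i|$ and $r_i\le\sum_m\theta_m(c_i^{(m)})^2$. So (2.2.11) gives $\sum_{i\le N}E_{i-1}r_i\le\theta H(\Lambda_N)$. Let $W^{(m)}$ be the process with weights $c_i^{(m)}I(|c_i|\le1/\theta_m)$. By (2.2.3),

$$\|V_N^+\|_{\mathcal G}\le\sum_{i\le N}r_i+\theta H(\Lambda_N)+\sum_{m>M}\|W_N^{(m)}\|_{\mathcal G}.\tag{2.2.12}$$

Fix $m$, let $\pi$ be an $L_m^{-1}$-net map, and put

$$u_m=4v(1+2^m)+x+m+2\le C2^m(v+x).$$

The map $\pi$ takes at most $e^{v(1+2^m)}$ values. For each of them, $W_N^{(m)}(\pi g)$ has increments bounded by $2/\theta_m$ and predictable variance at most $\Lambda_N^{(m)}(S)$. By Lemma 6.1, outside an event of probability $2e^{-x-m-2}$,

$$\sup_g|W_N^{(m)}(\pi g)|\le\theta_m\Lambda_N^{(m)}(S)+2u_m/\theta_m\quad\text{for all }N.$$

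Next apply Lemma 2.2.1 to the process $W^{(m)}/\sqrt{L_m}$ and the class $\{(g-\pi g)/2\}$, with $\delta=L_m^{-1}$ and $b=1/(\theta_m\sqrt{L_m})$. Outside an event of probability $e^{-x-m-2}$,

$$\sup_N\sup_g|W_N^{(m)}(g-\pi g)|\le C\big(L_m^{-1/2}\sqrt{u_m}+u_m/\theta_m\big).$$

Sum the last two inequalities over $m>M$. The exceptional probabilities add up to less than $e^{-x}$, and

$$\sum_{m>M}\frac{u_m}{\theta_m}\le\frac{C\kappa_M(v+x)}\theta,\qquad\sum_{m>M}L_m^{-1/2}\sqrt{u_m}\le C2^{-M}\sqrt{v+x}.$$

Together with (2.2.11) and (2.2.12), this proves (2.2.5). □

## 3. A FUNCTIONAL LAW OF THE ITERATED LOGARITHM

### 3.1. Introduction

For an adapted sequence define

$$X_N=\frac{V_N}{\sqrt{2\sigma_N^2\log\log\sigma_N^2}},\qquad\Gamma_N(g,g')=\sum_{i\le N}\mathrm{Cov}_{i-1}\big(c_ig(Y_i),\,c_ig'(Y_i)\big),\tag{3.1.1}$$

with $X_N=0$ when $\sigma_N^2\le e$. The normalization is now random.

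Finkelstein (1971) found the cluster set of $X_N$ for i.i.d. uniform variables and unit weights. Vanderzanden (1980) admitted nonrandom weights satisfying Kolmogorov's condition. Marcus and Zinn (1984) proved a bounded law for independent variables with unequal laws. For a single function $g$, the martingale law is due to Stout (1970).

As in Kuelbs (1976), $X_N\twoheadrightarrow B$ means that the distance from $X_N$ to $B$ tends to zero and that $B$ is the set of limit points. Let $\Gamma$ be a covariance on $\mathcal G$. The unit ball $B$ of its reproducing kernel Hilbert space consists of the functions $h$ satisfying

$$\Big(\sum a_gh(g)\Big)^2\le\sum a_ga_{g'}\Gamma(g,g')$$

for all finitely supported $a$. For finite $T\subseteq\mathcal G$ put $B^T=\{\Gamma_T^{1/2}y:|y|\le1\}$, where $\Gamma_T$ is the restriction of $\Gamma$ to $T\times T$. Then $h\in B$ if and only if $h|_T\in B^T$ for all such $T$.

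### 3.2. The law of the iterated logarithm for adapted sequences

**Theorem 3.2.1.** Let $\mathcal G$ have finite index, and let $\kappa<\infty$. Suppose that $|c_i|\le b_i$, where $b_i$ is finite and $\mathcal F_{i-1}$-measurable, and that almost surely

$$\sigma_N^2\to\infty,\qquad\Big(\max_{i\le N}b_i^2\Big)\frac{\log\log\sigma_N^2}{\sigma_N^2}\to0,\tag{3.2.1}$$

$$\limsup_{N\to\infty}H(\Lambda_N/\sigma_N^2)<\infty,\tag{3.2.2}$$

$$\Gamma_N(g,g')/\sigma_N^2\to\Gamma(g,g')\quad\text{for all }g,g'\in\mathcal G,\tag{3.2.3}$$

where $\Gamma$ is nonrandom. Then $B$ is compact in $\ell^\infty(\mathcal G)$, and $P(X_N\twoheadrightarrow B)=1$.

For i.i.d. uniform variables and nonrandom weights, $\Lambda_N/\sigma_N^2$ is Lebesgue measure. Taking the intervals $[0,t]$ with $t$ rational, we recover Theorem 2.2.1 of Vanderzanden (1980).

The proof has a finite dimensional part and an approximation part. Both lemmas below are under the hypotheses of the theorem.

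**Lemma 3.2.1.** For each finite $T\subseteq\mathcal G$, almost surely $X_N|_T$ is bounded and has cluster set $B^T$.

**Lemma 3.2.2.** Almost surely,

$$\lim_{\delta\to0}\limsup_{N\to\infty}\sup_{\|g-g'\|_\mu\le\delta}|X_N(g)-X_N(g')|=0.$$

**Proof of Theorem 3.2.1.** Fix a sample point at which both lemmas hold, the first for every finite $T$. Approximate $X_N$ by $X_N\circ\pi$, with $\pi$ a $\delta$-net map. The lemmas show that $\{X_N\}$ is totally bounded in $\ell^\infty(\mathcal G)$. Its cluster set $B'$ is thus compact, and the distance from $X_N$ to $B'$ tends to zero. Lemma 3.2.1 gives $B'\subseteq B$.

Conversely, let $h\in B$. By Lemma 3.2.1 and relative compactness, for each finite $T$ some $h_T\in B'$ agrees with $h$ on $T$. Let $T$ increase to $\mathcal G$. A subsequence of the $h_T$ converges in $B'$, and its limit is $h$. □

**Proof of Lemma 3.2.1.** We add one coordinate, following Finkelstein (1971). Enlarge the space and the filtration by independent random signs $\varepsilon_i$. Put

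$$V_N^0=\sum_{i\le N}\varepsilon_i(\sigma_i^2-\sigma_{i-1}^2)^{1/2},$$

and normalize it as in (3.1.1) to obtain $X_N^0$.

For $a\in R^T$ and $t\ne0$, the martingale $a\cdot V_N|_T+tV_N^0$ has increments bounded by $(2\sum|a_g|+|t|)b_i$. Its predictable variance is asymptotic to $q^2\sigma_N^2$, where $q=q(a,t)=(a'\Gamma_Ta+t^2)^{1/2}>0$. By Theorem 6.2, almost surely, for all rational $(a,t)$ with $t\ne0$,

$$\limsup_N\,(a\cdot X_N|_T+tX_N^0)=q(a,t).$$

It follows that $(X_N|_T,X_N^0)$ is bounded. Its limit points lie in the set

$$\{(\Gamma_T^{1/2}y,s):|y|^2+s^2\le1\},$$

whose support function is $q$. On this set the functional $(a,t)$ has the unique maximizer $(\Gamma_Ta,t)/q$, which is therefore a limit point. The vectors $\Gamma_Ta/q(a,t)$ are dense in $B^T$, and cluster sets are closed. □

**Proof of Lemma 3.2.2.** Let $v$ be an index of $\mathcal G$. Fix positive rationals $K$, $\eta$ and $\delta\le1$. For $k\ge3$ apply Theorem 2.2.1(b) to the class $\{(g-g')/2:\|g-g'\|_\mu\le\delta\}$ and the weights

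$$2^{-k/2}c_i\,I\big(b_i\le\eta2^{k/2}(\log k)^{-1/2}\big),$$

with $b=\eta(\log k)^{-1/2}$ and $x=2\log k$. By the Borel–Cantelli lemma, almost surely (2.2.2) holds for all large $k$.

Suppose that the upper limit in (3.2.2) is less than $K$. For large $N$ choose $k$ with $2^{k-1}<\sigma_N^2\le2^k$, so that $\log k\sim\log\log\sigma_N^2$. By (3.2.1), the indicators above equal one for all $i\le N$. They are predictable, so at time $N$ the truncated process equals $2^{-k/2}V_N$. Its variance measure is $2^{-k}\Lambda_N\le\Lambda_N/\sigma_N^2$. Hence (2.2.2) gives

$$\limsup_N\sup_{\|g-g'\|_\mu\le\delta}|X_N(g)-X_N(g')|\le C(\omega(\delta)+\eta).$$

Let $\eta\to0$ and then $\delta\to0$. The countably many choices of $K$ cover almost every sample point. □

## 4. WEAK CONVERGENCE

### 4.1. Introduction

For each $N$ let $(c_{Ni},Y_{Ni})$, $i\le k_N$, be an adapted sequence with its own filtration. The normalization is absorbed into the weights. Denote by $Z_N$, $\Lambda^{(N)}$ and $\Gamma^{(N)}$ the process, variance measure and predictable covariance at time $k_N$. The reference measure $\mu_N$ may vary with $N$. We assume that $\Lambda^{(N)}\ll\mu_N$, and write $H_N$ for $H(\Lambda^{(N)})$ computed with respect to $\mu_N$.

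For independent rows, weak convergence was proved by Koul (1970) for intervals, by Vanderzanden (1980) for orthants, and by Alexander (1987) and Pollard (1990) under entropy conditions. Koul and Ossiander (1994) allowed predictable weights for intervals. Martingale theorems with assumptions of bracketing type are given by Bae and Levental (1995) and Nishiyama (2000).

### 4.2. Weak convergence for adapted arrays

**Theorem 4.2.1.** Let $\mathcal G$ have finite index, let $\kappa<\infty$, and let $\rho$ be a totally bounded semimetric on $\mathcal G$. Assume that

$$\sum_iE_{i-1}\big[c_{Ni}^2I(|c_{Ni}|>b)\big]\to0\quad\text{in probability, for each }b>0,\tag{4.2.1}$$

$$H_N\ \text{is bounded in probability},\tag{4.2.2}$$

$$\lim_{\delta\to0}\limsup_{N\to\infty}\sup_{\rho(g,g')\le\delta}\|g-g'\|_{\mu_N}=0.\tag{4.2.3}$$

Then for every $\varepsilon>0$,

$$\lim_{\delta\to0}\limsup_{N\to\infty}P\Big(\sup_{\rho(g,g')\le\delta}|Z_N(g)-Z_N(g')|>\varepsilon\Big)=0.$$

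**Theorem 4.2.2.** Suppose also that $\Gamma^{(N)}(g,g')\to\Gamma(g,g')$ in probability for all $g,g'\in\mathcal G$, where $\Gamma$ is nonrandom. Then $Z_N$ converges weakly in $\ell^\infty(\mathcal G)$ to a centered Gaussian process with covariance $\Gamma$ and uniformly $\rho$-continuous paths.

When $\mu_N=\mu$, condition (4.2.3) holds with $\rho(g,g')=\|g-g'\|_\mu$. For independent rows with nonrandom normalized weights we may take $\mu_N=\Lambda^{(N)}$, and then $H_N=w(0)$. For orthants, condition (3.2.4) of Vanderzanden (1980) implies (4.2.3). So his Theorems 3.2.1 and 3.2.2 are special cases.

**Proof of Theorem 4.2.1.** Fix $b>0$, and put $r_i=|c_{Ni}|I(|c_{Ni}|>b)$. By (4.2.1), $\sum E_{i-1}r_i\to0$ in probability. Stopping before this predictable sum exceeds $\eta$ gives

$$P\Big(\sum r_i>\varepsilon\Big)\le\eta/\varepsilon+P\Big(\sum E_{i-1}r_i>\eta\Big).$$

Hence $\sum r_i\to0$ in probability as well. By (2.2.3), the weights exceeding $b$ contribute $o_P(1)$ to $\|Z_N\|_{\mathcal G}$.

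Given $\varepsilon'>0$, choose $x$ and $K$ with $3e^{-x}+\limsup_NP(H_N>K)<\varepsilon'$. Let $v$ be an index of $\mathcal G$. Choose $\eta\le1$, and then $b$, so that

$$2C\big[\omega(\eta)\sqrt{4v+x}+b\,(4v\ell(\eta)+x)\big]<\varepsilon/2,$$

where $C$ is the constant of (2.2.2). Recall that $\omega$ does not depend on the reference measure.

By (4.2.3), for small $\delta$ and large $N$ the class $\{(g-g')/2:\rho(g,g')\le\delta\}$ lies in the $L^2(\mu_N)$-ball of radius $\eta$. Apply Theorem 2.2.1(b) to this class and the weights $c_{Ni}I(|c_{Ni}|\le b)$. The upper limit of the probability in the theorem is then at most $\varepsilon'$. □

**Proof of Theorem 4.2.2.** A linear combination of finitely many coordinates of $Z_N$ is a sum of martingale differences $D_i=\xi_i-E_{i-1}\xi_i$, with $|\xi_i|\le A|c_{Ni}|$ for a constant $A>0$.

By (4.2.1), $\max_iE_{i-1}c_{Ni}^2\to0$ in probability. So, with probability tending to one, $\max_i|E_{i-1}\xi_i|\le\varepsilon/2$. On that event

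$$\sum_iE_{i-1}\big[D_i^2I(|D_i|>\varepsilon)\big]\le4A^2\sum_iE_{i-1}\big[c_{Ni}^2I(|c_{Ni}|>\varepsilon/2A)\big].$$

Theorem 6.3 gives convergence of the finite dimensional distributions. Together with Theorem 4.2.1 this proves the result, by Theorems 1.5.4 and 1.5.7 of van der Vaart and Wellner (1996). □

## 5. NECESSITY OF THE INTEGRAL CONDITION

### 5.1. Introduction

A class $\mathcal C$ of sets *shatters a tree of depth $n$* if there are points $y(e_1,\dots,e_{i-1})$, for $i\le n$ and $e_j=\pm1$, with the following property. For each $(e_1,\dots,e_n)$, some member of $\mathcal C$ contains $y(e_1,\dots,e_{i-1})$ for exactly those $i$ with $e_i=1$. The supremum of these depths is the Littlestone dimension (Littlestone (1988)). The points along one branch of such a tree are necessarily distinct.

Binary search is the standard obstruction to uniform laws for adapted data; see Rakhlin, Sridharan and Tewari (2015). We choose the weights of the search so that its cost, measured by $H$, is proportional to its gain.

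Let $R(\mathcal C,w)$ be the supremum of $E\|V_N\|_{\mathcal C}$ over all $N$, all $\mu$, and all adapted sequences with $EH(\Lambda_N)\le1$.

### 5.2. The converse theorems

**Theorem 5.2.1.** Suppose that $\kappa=\infty$. Let $\mu$ be Lebesgue measure on $[0,1]$, and let $\mathcal G$ consist of the intervals $[0,t]$ with $t$ rational. There is an adapted sequence with nonrandom weights $0<c_i\le1$ which satisfies (3.2.1)–(3.2.3), with $\Gamma(s,t)=s\wedge t-st$ and a nonrandom bound on $H(\Lambda_N/\sigma_N^2)$, and for which

$$\liminf_{N\to\infty}\|V_N\|_{\mathcal G}/\sigma_N^2\ge1/4\quad\text{almost surely}.\tag{5.2.1}$$

Thus the conclusion of Theorem 3.2.1 fails. With the weights $c_i/\sigma_N$, the conclusions of Theorem 4.2.2 and of (2.2.1), with any finite constant in place of $\kappa$, fail as well.

**Theorem 5.2.2.** Let $\mathcal C$ be a countable class of measurable sets. Then $R(\mathcal C,w)<\infty$ if and only if at least one of the following holds:

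(i) $\mathcal C$ has finite Littlestone dimension;

(ii) $\mathcal C$ has finite VC dimension and $\kappa<\infty$.

In the proofs we write $a_i=1/w(2i)$ and $s_n=a_1+\dots+a_n$. If $\kappa=\infty$, then $s_n\to\infty$.

**Proof of Theorem 5.2.1.** If $w$ is bounded, it suffices to treat $w(t)=1+t$ instead. So we may assume that $a_n\to0$.

Start with $I_0=[0,1]$. At time $2n-1$, cut $I_{n-1}$ into four equal intervals $A_1,\dots,A_4$, numbered from left to right. Draw $Y_{2n-1}$ uniformly from $D_n=A_1\cup A_3$, and give it weight $a_n$. Put $\xi_n=I(Y_{2n-1}\in A_1)$. Let $I_n=A_2$ if $\xi_n=1$, and $I_n=A_4$ otherwise.

At time $2n$, draw $Y_{2n}$ uniformly from $[0,1]$, independently of the past, and give it weight $\sqrt{a_n}$.

Let $N=2n-1$ or $2n$. Since $\sum_{i\le n}a_i^2=o(s_n)$, we have $\sigma_N^2\sim s_n$, and (3.2.1) and (3.2.3) hold.

The sets $D_i$ are disjoint up to endpoints. So $\lambda_N/\sigma_N^2=\lambda'+\lambda''$, where $\lambda'\le1$ is constant and $\lambda''$ vanishes off $D_1\cup\dots\cup D_n$, with

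$$\lambda''=2\cdot4^{i-1}a_i^2/\sigma_N^2\quad\text{on }D_i.$$

Once $\sigma_N\ge1$, we have $2\lambda''\le e^{2i}$ on $D_i$. Since $\lambda'+\lambda''\le\max(2,2\lambda'')$,

$$H(\Lambda_N/\sigma_N^2)\le2w(\log2)+\frac2{\sigma_N^2}\sum_{i\le n}a_i^2w(2i)=2w(\log2)+\frac{2s_n}{\sigma_N^2}.$$

The right side is nonrandom and bounded, and the finitely many earlier values of $H$ have nonrandom bounds too.

Now take a rational $t$ in the interior of $I_n$. For $i\le n$, the term of $V_N([0,t])$ at time $2i-1$ equals $a_i\xi_i/2$. The $\xi_i$ are independent fair Bernoulli variables, and $\sum a_i^2/s_i^2<\infty$. By Kolmogorov's strong law, these terms have sum $(1+o(1))s_n/4$ almost surely.

The even terms form a weighted empirical process of i.i.d. uniform variables. Its supremum is $o(s_n)$ almost surely, by Theorem 3.2.1 applied with $w(t)=1+t^2$. This proves (5.2.1). □

For Theorem 5.2.2 we need a weighted form of the theorem of Alon et al. (2021). We obtain it by the extremal function method of Burkholder (1984).

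**Lemma 5.2.1.** If a countable class $\mathcal C$ has Littlestone dimension at most $d$, where $d\ge1$, then every adapted sequence satisfies

$$E\|V_N\|_{\mathcal C}\le C(d\,E\sigma_N^2)^{1/2}.$$

*Proof.* We may take $\mathcal C$ finite. Let $g$ be the vector of its indicators, and let $\|\cdot\|$ be the maximum norm. For $\theta,\eta>0$ define

$$U(z)=\sup E\Big[\Big\|z+\eta\sum_{t\le\tau}\varepsilon_tg(y_t)\Big\|-\theta\eta^2\tau\Big].$$

Here the $\varepsilon_t$ are independent signs. The supremum is over predictable points $y_t$ and bounded stopping times $\tau\ge0$ of the filtration of the signs.

Cut time into blocks of length $T=\lceil C_0^2d/(\theta\eta)^2\rceil$, with $C_0$ from Theorem 6.4. By that theorem and optional stopping, a block entered before stopping contributes at most $\eta C_0\sqrt{dT}$ in conditional expectation. At most $1+\tau/T$ blocks are entered, and $\eta C_0\sqrt{d/T}\le\theta\eta^2$. Hence

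$$U(0)\le\eta C_0\sqrt{dT}\le C_0^2d/\theta+C_0\eta\sqrt d.$$

The function $U$ is finite and convex, and $U(z)\ge\|z\|$. Taking a first step at $y$ and continuing almost optimally shows that

$$\tfrac12\big[U(z+\eta g(y))+U(z-\eta g(y))\big]\le U(z)+\theta\eta^2.$$

Therefore $j\mapsto U(z+j\eta g(y))-\theta j^2\eta^2$ is concave on the integers. Rounding $|c|$ up to a multiple of $\eta$ and using the convexity of $U$, we get, for every real $c$,

$$\tfrac12\big[U(z+cg(y))+U(z-cg(y))\big]\le U(z)+\theta(|c|+\eta)^2.$$

For a random vector $\xi=cg(Y)$ and an independent sign $\varepsilon$, symmetrization now gives

$$EU(z+\xi-E\xi)\le EU(z+2\varepsilon\xi)\le U(z)+\theta E(2|c|+\eta)^2.$$

Apply this conditionally at each of the $N$ steps, and let $\eta\to0$. We obtain

$$E\|V_N\|_{\mathcal C}\le C_0^2d/\theta+4\theta E\sigma_N^2.$$

It remains to minimize over $\theta$. □

**Proof of Theorem 5.2.2.** Since $\sigma_N^2\le H(\Lambda_N)$, condition (i) is sufficient by Lemma 5.2.1. Condition (ii) is sufficient by Theorem 2.2.1(a). For the converse there are two cases. In both, the $\varepsilon_i$ are independent signs.

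Suppose first that the VC dimension is infinite. Let $\mu$ be uniform on a shattered set $\{y_1,\dots,y_n\}$. Put $Y_i=y_i$ and $c_i=\varepsilon_i(nw(0))^{-1/2}$. Then $H(\Lambda_n)=1$. The set containing exactly those $y_i$ with $\varepsilon_i=1$ shows that

$$E\|V_n\|_{\mathcal C}\ge\tfrac12(n/w(0))^{1/2}\to\infty.$$

Suppose next that the Littlestone dimension is infinite and $\kappa=\infty$. Take a shattered tree of depth $n$, with $s_n\ge1$. Let $\mu$ give mass at least $2\cdot4^{-i}$ to each of its $2^{i-1}$ nodes at level $i$. This is possible because these masses add up to less than one. Put

$$Y_i=y(\varepsilon_1,\dots,\varepsilon_{i-1}),\qquad c_i=\varepsilon_ia_i/\sqrt{s_n}.$$

The $Y_i$ are distinct, and $\lambda_n(Y_i)\le4^i\le e^{2i}$. Hence

$$H(\Lambda_n)\le s_n^{-1}\sum_{i\le n}a_i^2w(2i)=1.$$

The set associated with the branch $(\varepsilon_1,\dots,\varepsilon_n)$ gives $E\|V_n\|_{\mathcal C}\ge\sqrt{s_n}/2\to\infty$. □

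## 6. APPENDIX

We collect here the known results used above. In the martingale statements, the $D_i$ are square integrable martingale differences, $M_N=\sum_{i\le N}D_i$, and $\langle M\rangle_N=\sum_{i\le N}E_{i-1}D_i^2$.

**Lemma 6.1** (see Freedman (1975)). If $D_i\le\beta$ for all $i$, where $\beta>0$, then for $y\ge0$,

$$P\big(M_N>\langle M\rangle_N/\beta+\beta y\ \text{for some }N\big)\le e^{-y}.$$

*Proof.* Since $e^z\le1+z+z^2$ for $z\le1$, the sequence $\exp(M_N/\beta-\langle M\rangle_N/\beta^2)$ is a nonnegative supermartingale starting at one. □

**Theorem 6.1.** Let $\mathcal G$ have index $v$, with $\|g\|_\mu\le\delta\le1$ on $\mathcal G$. Let $\zeta_1,\zeta_2,\ldots$ be i.i.d. with law $\mu$, and put

$$Z_k=\sup_{g\in\mathcal G}\Big|\sum_{l\le k}\Big(g(\zeta_l)-\int g\,d\mu\Big)\Big|.$$

Then

$$EZ_k\le C\big(\delta\sqrt{kv\ell(\delta)}+v\ell(\delta)\big),$$

$$\log Ee^{\theta(Z_k-EZ_k)}\le\theta^2(k\delta^2+4EZ_k)\quad\text{for }0\le\theta\le1/2.$$

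The first inequality is Proposition 2.1 of Giné and Guillou (2001), combined with symmetrization. The second is the inequality of Bousquet (2002), applied to the functions $(g-\int g\,d\mu)/2$. Together they give

$$\log Ee^{Z_k/2}\le C(k\delta^2+v\ell(\delta)).\tag{6.1}$$

**Theorem 6.2** (Stout (1970)). Suppose that $|D_i|\le\beta_i$, with $\beta_i$ predictable. Suppose that almost surely $\langle M\rangle_N\to\infty$ and $\beta_N^2\log\log\langle M\rangle_N/\langle M\rangle_N\to0$. Then almost surely

$$\limsup_N\frac{M_N}{\sqrt{2\langle M\rangle_N\log\log\langle M\rangle_N}}=1.$$

**Theorem 6.3** (Hall and Heyde (1980), Corollary 3.1 and the remarks following it). For an array of martingale differences, suppose that in probability $\sum_iE_{i-1}D_{Ni}^2\to s^2$, a constant, and $\sum_iE_{i-1}[D_{Ni}^2I(|D_{Ni}|>\varepsilon)]\to0$ for each $\varepsilon>0$. Then $\sum_iD_{Ni}$ converges in law to $N(0,s^2)$.

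**Theorem 6.4** (Alon et al. (2021)). There is an absolute constant $C_0$ with the following property. Let $\mathcal C$ have Littlestone dimension at most $d$, where $d\ge1$. Let the $\varepsilon_t$ be independent signs, and let $y_t$ be a function of $\varepsilon_1,\dots,\varepsilon_{t-1}$. Then

$$E\sup_{A\in\mathcal C}\Big|\sum_{t\le T}\varepsilon_tI(y_t\in A)\Big|\le C_0\sqrt{dT}.$$
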